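# The Price of Making Joint Commitments Bilateral

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deontic simplicial models, agents can be committed in pairs without being committed as a group. We ask how many local states are needed to rewrite a model so that pairwise commitments always add up to joint ones, while all formulas of the unstratified commitment language keep their truth values. Such rewritings are given by covers. If the local states of a finite model have distinct valuations, the finite covers are the only finite rewritings, and each results from one commitment update. For a fixed number $r\ge3$ of agents with at most $N$ local states each, we prove that the worst-case number of vertices of a smallest such cover is $N^{\lceil r/2\rceil}$, up to a polylogarithmic factor. If agreements among $k<r$ parties are allowed, the exponent is $\lceil r/k\rceil$. This also determines the optimal exponent for conformal covers of hypergraphs of fixed width. We then consider models in which only the group of all agents is constrained. Here the exponent is $2$ for $r=3$, it is $r/2$ for even $r$, and it is $r/2+1/4$ for odd $r\ge5$.

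**Keywords:** Joint commitments, Simplicial complexes, Flag complexes, Conformal covers

## 1 Introduction

Many institutions record agreements between two parties only. In such an institution, a group counts as committed as soon as every two of its members are. The deontic simplicial models of Cignarale and Rincon Galeana [6] are richer: a hollow triangle describes three pairwise commitments with no joint commitment behind them. This paper asks what that richness is worth. Can the agents restate their commitments so that a register of bilateral agreements describes them exactly, and how many local states must they introduce to do so?

**Survey of the literature:** The models, the commitment modality and the commitment updates that we use come from [6]. That paper also proposes the skeleton as a way to retain the commitments of small groups, but a skeleton forgets which larger groups were committed. The modality is a variant of distributed knowledge, whose simplicial semantics is studied in [7].

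The closest results belong to finite model theory. Hodkinson and Otto [9] showed that every finite hypergraph has a finite bisimilar cover that is *conformal*, meaning that each clique lies in a hyperedge. Bárány, Gottlob and Otto [3, Corollary 1.5] obtained conformal covers of size $|H|^{r^{O(r)}}$ for a hypergraph $H$ of width $r$. These results essentially answer the existence part of our question. We know of no better upper bound in the literature, and of no matching lower bound.

Binary encodings of non-binary constraints are also classical [2]. They add or replace variables and aim to preserve the set of solutions. Here the agents stay fixed, and every partial configuration must keep all of its possible extensions.

Our constructions borrow three ideas. Vertices that remember a bounded part of their creation appear in the covers of [3]. Our finite substitute for time is a digraph of Anbalagan et al. [1], based on a theorem of Haight [8]. Checking a sum through Euclidean norms goes back to Behrend [4] and was brought to communication protocols in [5]. One of our lower bounds uses Muchnik's theorem on conditional descriptions [12].

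**Main contributions:** Fix $r\ge3$ agents with at most $N$ vertices each, and let $2\le k<r$. The *price* of a model is the least number of vertices in a cover whose faces are determined by its faces with at most $k$ vertices.

- The worst-case price is $N^{\lceil r/k\rceil}$ up to a polylogarithmic factor, and up to a constant factor when $k$ divides $r$ (Theorem 12).
- An $N$-vertex hypergraph of width $r$ has a conformal cover with $O(N^{\lceil r/2\rceil})$ vertices, and this exponent is optimal (Corollary 13).
- Call a model *top-constrained* if every proper subgroup can be jointly committed in any combination of local states. For these models and $k=2$, we determine the worst-case exponent for every $r$ (Theorem 23).

For $k=2$ the first exponents are as follows.

| Number of agents | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| All models | 2 | 2 | 3 | 3 | 4 | 4 |
| Top-constrained models | 2 | 2 | 11/4 | 3 | 15/4 | 4 |

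Counting graphs gives only the exponent $r/2$, so the odd cases need other arguments.

Covers preserve all commitment formulas, including the stratified ones of [6]. The lower bounds concern covers. For models whose local states have distinct valuations, this amounts to preserving the *unstratified* language (Theorem 3).

**Motivating example:** We adapt Version 3 of the example in [6]. Banks $a$, $b$ and $c$ have agreed in pairs to follow a rule $p$, and have no three-party agreement. They consider three ways to enter this in a bilateral register.

- *Version 1:* Each bank files one position, and the three positions are linked in pairs. The register now shows a joint commitment that does not exist.
- *Version 2:* Each bank files a separate position for each partner. The false commitment disappears, but the register no longer shows that one position of $a$ is compatible with both partners.
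- *Version 3:* Each bank files two copies of its position, and the six copies are linked in a hexagon. Each copy is compatible with both partners, and no three are pairwise linked.

**Overview:** Section 2 defines covers and relates them to formulas and updates. Section 3 gives the general construction, and Section 4 proves its optimality. Sections 5 and 6 do the same for top-constrained models. Section 7 lists open questions.

## 2 Covers of Deontic Simplicial Complexes

Let $\mathcal A$ be a set of $r\ge3$ agents, with pairwise disjoint, countably infinite sets $P_a$ of variables. Logarithms have base $2$, and asymptotic notation treats $r$ as fixed.

We recall the setting of [6]. A *simplicial model* $\mathcal C=(C,\chi,l)$ has a vertex set $V$, a coloring $\chi:V\to\mathcal A$ and a valuation $l(v)\subseteq P_{\chi(v)}$. A set of vertices is *colorful* if its colors are distinct. The *faces*, which form $C$, are non-empty colorful sets. They include all singletons and are closed under non-empty subsets. A face is *full* if it has $r$ vertices. We write $X_G$ for the vertices of $X$ with colors in $G$.

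The language $\mathcal L$ is given by
$$\varphi::=\top\mid p_a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbf D_G\varphi\qquad(\varnothing\ne G\subseteq\mathcal A).$$
A variable holds at a face $X$ if it belongs to $l(v)$ for some $v\in X$. The formula $\mathbf D_G\varphi$ holds at $X$ if $G\subseteq\chi(X)$ and $\varphi$ holds at every face containing $X_G$. Thus $E_a:=\mathbf D_{\{a\}}\top$ says that $a$ is present.

The stratified language of [6] allows $\mathbf D_G\varphi$ only when $\varphi$ mentions no agent outside $G$. We drop this restriction in order to express which commitments of outsiders are compatible with those of a group.

Two models are *equivalent* if each face of either satisfies the same $\mathcal L$-formulas as some face of the other. A model is *separated* if distinct vertices of the same color have distinct valuations.

A *commitment update model* $\mathcal U$ is a colored complex in which each $a$-vertex $\alpha$ carries a formula $com(\alpha)$ that mentions only $a$. Take faces $X$ of $\mathcal C$ and $Y$ of $\mathcal U$ with the same colors, such that $X$ satisfies $com(\alpha)$ for all $\alpha\in Y$. Pairing their vertices by color gives a face of $\mathcal C\otimes\mathcal U$, and all its faces arise in this way. Valuations are inherited from $\mathcal C$.

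**Definition 1 ($k$-lateral model).** Let $2\le k<r$. A model is *$k$-lateral* if a non-empty set of vertices is a face whenever all its non-empty subsets of size at most $k$ are faces. For $k=2$ we say *bilateral*.

Bilateral complexes are also known as flag complexes: their faces are the cliques of a graph.

**Definition 2 (Cover).** A *cover* of $\mathcal C$ is a model $\tilde{\mathcal C}$ with a vertex map $\pi$ to $\mathcal C$ that preserves colors, valuations and faces, and has the following *lifting property*. Suppose that $\tilde X\in\tilde C\cup\{\varnothing\}$, $v\notin\pi\tilde X$ and $\pi\tilde X\cup\{v\}\in C$. Then $\tilde X\cup\{\tilde v\}\in\tilde C$ for some $\tilde v\in\pi^{-1}(v)$.

The members of $\pi^{-1}(v)$ are the *lifts* of $v$. The lift in the definition need not be unique.

**Theorem 3 (Covers, formulas and updates).**

1. *In a cover, $\tilde X$ and $\pi\tilde X$ satisfy the same formulas. Every cover of $\mathcal C$ is equivalent to $\mathcal C$.*
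2. *If $\mathcal C$ is finite and separated, every model equivalent to $\mathcal C$ is a cover of $\mathcal C$.*
3. *If $\mathcal C$ is finite and separated, every finite cover of $\mathcal C$ is isomorphic to $\mathcal C\otimes\mathcal U$ for some $\mathcal U$.*

*Proof.* (1) By repeated lifting, $\pi$ maps the faces containing $\tilde X_G$ onto the faces containing $(\pi\tilde X)_G$. The first claim follows by induction on formulas. Lifting from $\varnothing$ shows that every face of $\mathcal C$ is an image, which gives the second.

For the other items, choose for each $a$-vertex $v$ of $\mathcal C$ a conjunction $\delta_v$ of $P_a$-literals that holds at $v$ and at no other $a$-vertex.

(2) Faces that satisfy the same formulas have the same colors and valuations. Hence each vertex $\tilde v$ of the equivalent model matches exactly one vertex $\pi\tilde v$ in color and valuation, and each face $\tilde X$ satisfies the same formulas as the face $\pi\tilde X$.

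Suppose that $\pi\tilde X\cup\{v\}\in C$, and put $a=\chi(v)$ and $G=\chi(\tilde X)$. Then $\neg\mathbf D_G\neg(E_a\wedge\delta_v)$ holds at $\pi\tilde X$, hence at $\tilde X$. This supplies the required lift. For $\tilde X=\varnothing$, use a face that satisfies the same formulas as $\{v\}$.

(3) Let $\mathcal U$ be the colored complex $\tilde C$ with $com(\tilde v)=\delta_{\pi\tilde v}$. A pair $(X,\tilde X)$ yields a face of the product exactly when $X=\pi\tilde X$. ∎

**Definition 4 (Price).** Let $\mathrm{pr}_k(\mathcal C)$ be the least number of vertices of a $k$-lateral cover of $\mathcal C$. Let $W_k(N)$ be its maximum over models with at most $N$ vertices per agent. A model is *top-constrained* if every non-empty colorful set of size less than $r$ is a face. Let $W^{\mathrm{top}}(N)$ be the maximum of $\mathrm{pr}_2$ over top-constrained models with at most $N$ vertices per agent.

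The price does not depend on the valuation, and every finite complex has a separated valuation. By Theorem 3, our lower bounds are therefore also lower bounds on the size of equivalent $k$-lateral models.

### 2.1 Formalized Motivating Example

**Example 5.** The banks form a hollow triangle, in which every vertex satisfies its owner's variable. Version 1 adds a full face, so it has no face-preserving projection to this triangle. Version 2 consists of three disjoint edges. It falsifies $\neg\mathbf D_{\{a\}}\neg p_b\wedge\neg\mathbf D_{\{a\}}\neg p_c$ at both $a$-vertices, although the original $a$-vertex satisfies this formula. Version 3 is a bilateral cover.

The price is exactly $6$. Indeed, if some agent had a single lift, that lift would be adjacent to all lifts of the other two agents. It would then form a triangle with any edge between them.

## 3 Construction of $k$-lateral Covers

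The idea is to split the agents into $k$ teams. An agent who joins a configuration remembers the vertices of its teammates. The most recent members of the teams then know the whole configuration between them, and can check it. Since agents can leave and rejoin forever, we need a finite substitute for "most recent".

**Theorem 6 ([1, Theorem 4.4]).** *For all positive integers $g$ and $t$ there is a finite digraph with no directed cycle shorter than $g$ in which, for every set of at most $t$ nodes, some node has an arc to each member of the set.*

Fix such a digraph for $g=4$ and $t=r$, and call its nodes *stamps*.

**Definition 7 (Records and chains).** A *record* is a list $((a_1,\theta_1,\Phi_1),\dots,(a_t,\theta_t,\Phi_t))$, where the $a_i$ are distinct agents and the $\theta_i$ are stamps with $\theta_j\to\theta_i$ for $i<j$. The *tags* $\Phi_i$ come from a finite set that depends only on $r$.

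In our constructions, each lift $\omega$ carries a record $R_\omega$. Its last entry, the *badge* of $\omega$, names the color of $\omega$. We say that $\omega$ *follows* $\upsilon$ if the badge of $\upsilon$ is a non-final entry of $R_\omega$. A *chain* is a set of lifts in which, of any two distinct members, one follows the other.

There are $O(1)$ records. Tags play no role until Section 5.

**Lemma 8 (Chains).** *A non-empty chain can be enumerated as $\omega_1,\dots,\omega_t$ so that $\omega_j$ follows $\omega_i$ exactly when $i<j$. Its badges, in this order, form a sublist of $R_{\omega_t}$. Moreover, the list of badges of any chain, possibly empty, can be extended to a record by any missing agent with any tag.*

*Proof.* If $\omega$ follows $\upsilon$, their colors differ and there is an arc from the stamp of $\omega$ to that of $\upsilon$. There are no directed cycles of length at most $3$. Hence "follows" is a tournament without directed triangles, which is a linear order. The badges occur in $R_{\omega_t}$, and the arcs determine their order there. To extend the list, use a stamp with arcs to all its stamps. ∎

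**Theorem 9 (Upper bound).** *Let $\mathcal C$ be finite, and let $f$ be its number of faces with at most $\lceil r/k\rceil$ vertices. Then $\mathrm{pr}_k(\mathcal C)=O(f)$.*

*Proof.* Partition $\mathcal A$ into $k$ teams of size at most $\lceil r/k\rceil$. A lift $\omega$ of $v$ consists of $v$, a record $R_\omega$ ending with the color of $v$, and a face $M_\omega\ni v$ whose colors lie in one team. It inherits the color and valuation of $v$. There are $O(f)$ lifts.

Suppose that $\omega$ equals or follows $\upsilon$. Let $M_\upsilon^\omega$ consist of those vertices of $M_\upsilon$ whose color occurs in $R_\omega$ no later than the color of $\upsilon$. A face of the cover is a non-empty chain $K$ such that:

- **(F1)** If $\omega$ follows $\upsilon$ in $K$ and their colors lie in one team, then $\pi\upsilon\in M_\omega$.
- **(F2)** If $B\subseteq K$ has between $1$ and $k$ members, the last being $\omega$, then $\bigcup_{\upsilon\in B}M_\upsilon^\omega\in C$.

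Singletons are faces. Each requirement, including that of being a chain, concerns at most $k$ lifts at a time. So we have defined a $k$-lateral model.

*Faces are preserved.* Let $K$ be a face with last member $\omega$. Let $B$ contain the last member of $K$ in each team that meets $\chi(K)$, so that $\omega\in B$. Take $\upsilon'\in K$, and let $\upsilon\in B$ belong to the same team. By (F1) and Lemma 8, $\pi\upsilon'\in M_\upsilon^\omega$. Thus $\pi K$ is contained in the face given by (F2).

*Lifting.* Let $K$ be a face or empty, and let $X=\pi K\cup\{v\}\in C$ with $v\notin\pi K$. Form $R_\omega$ by extending the list of badges of $K$, and let $M_\omega$ be the part of $X$ in the team of $v$. Then $K\cup\{\omega\}$ is a chain with last member $\omega$, and it satisfies (F1).

For (F2), only sets $B\ni\omega$ are new. Let $\upsilon\in B$ and $x\in M_\upsilon^\omega$. The color of $x$ is that of some $\upsilon'\in K\cup\{\omega\}$ which lies in the team of $\upsilon$ and comes no later than $\upsilon$. Hence $\pi\upsilon'\in M_\upsilon$. Since $M_\upsilon$ is colorful, $x=\pi\upsilon'\in X$. So the union in (F2) is a non-empty subset of $X$. ∎

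In the terminology of [6], the price is at most linear in the size of the $(\lceil r/k\rceil-1)$-skeleton.

## 4 Optimality of the Construction

We build a complex with the following behavior. In any $k$-lateral cover, some $k$ lifts are compatible with only about a $(\log N)/N$ fraction of the vertices, apart from the lifts of a few exceptional ones. The argument can then be repeated inside the link of these $k$ lifts.

Put $\gamma=2^{-2^r}$, $\beta=\gamma/(2r)$ and $L=(2k+1)\log N$. For a family $F$ of colorful $k$-sets, let $F^+$ be the family of $(k+1)$-sets all of whose $k$-subsets lie in $F$.

**Lemma 10 (A hard complex).** *For large $N$ there is a complex $C$ with $N$ vertices per agent such that:*

1. *every $X\in C\cup\{\varnothing\}$ extends to a face by at least $\gamma N$ vertices of each missing color;*
2. *$F^+\subseteq C$ implies $|F^+|\le L|F|$;*
3. *every non-empty colorful set of size at most $k$ is a face.*

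*Proof.* Approve each colorful $(k+1)$-set independently with probability $1/2$. The faces are the non-empty colorful sets all of whose $(k+1)$-subsets are approved. This gives (3).

Fix a colorful set $X$ and a missing color. For each $v$ of that color, consider the event that all $(k+1)$-subsets of $X\cup\{v\}$ containing $v$ are approved. These $N$ events are independent, and each has probability at least $2\gamma$. Chernoff's bound and a union bound over polynomially many $X$ give (1) with probability $1-o(1)$.

There are at most $(rN)^{ke}\le N^{2ke}$ families $F$ of size $e\ge1$. If $|F^+|>Le$, then $F^+\subseteq C$ has probability less than $N^{-(2k+1)e}$. So (2) fails with probability at most $\sum_{e\ge1}N^{-e}=o(1)$. ∎

Fix this complex and a finite $k$-lateral cover. For $\tilde X\in\tilde C\cup\{\varnothing\}$ and $B\subseteq V$, let $\nu(\tilde X,B)$ count the vertices $\tilde v\notin\tilde X$ with $\tilde X\cup\{\tilde v\}\in\tilde C$ and $\pi\tilde v\notin B$.

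**Lemma 11 (Shrinking).** *Let $|\tilde X|\le r-k$ and $|B|\le\gamma N/2$. There are a face $\tilde X'\supset\tilde X$ with $k$ more vertices and a set $B'\supseteq B$ with $|B'|\le|B|+\beta N$ such that*
$$\nu(\tilde X',B')\le\frac{(k+1)L}{\beta N}\,\nu(\tilde X,B).$$

*Proof.* Put $\nu=\nu(\tilde X,B)$, which is positive by Lemma 10(1) and lifting. For $v\notin B$, let $m(v)$ be the number of lifts of $v$ counted by $\nu$. Obtain $B'$ by adding to $B$ all $v$ with $m(v)>\nu/(\beta N)$. This adds at most $\beta N$ vertices.

Let $\Lambda_j$ be the family of $j$-sets $Z$ that avoid $\tilde X$ and $\pi^{-1}(B')$ and satisfy $\tilde X\cup Z\in\tilde C$. Since $|B'|<\gamma N$, repeated lifting shows that $\Lambda_k\ne\varnothing$.

For each $v\notin B'$ with $m(v)>0$, select one of its $m(v)$ lifts, uniformly and independently. A set $Z\in\Lambda_j$ is entirely selected with probability
$$w(Z)=\prod_{\tilde v\in Z}\frac1{m(\pi\tilde v)}.$$
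Let $F$ consist of the projections of the selected members of $\Lambda_k$.

Take $Y\in F^+$, and let $\tilde Y$ be its selected lift. All $k$-subsets of $\tilde Y$ lie in $\Lambda_k$. Hence every non-empty subset of $\tilde X\cup\tilde Y$ of size at most $k$ is a face. As the cover is $k$-lateral, $\tilde X\cup\tilde Y$ is a face, and so $Y\in C$.

Lemma 10(2) therefore gives $|F^+|\le L|F|$. The selected members of $\Lambda_{k+1}$ project injectively into $F^+$. Taking expectations, we obtain
$$\sum_{Z\in\Lambda_k}w(Z)\sum_{\tilde v:\,Z\cup\{\tilde v\}\in\Lambda_{k+1}}\frac1{m(\pi\tilde v)}
=(k+1)\sum_{Z'\in\Lambda_{k+1}}w(Z')\le(k+1)L\sum_{Z\in\Lambda_k}w(Z).$$
So for some $Z\in\Lambda_k$ the inner sum is at most $(k+1)L$. This sum has $\nu(\tilde X\cup Z,B')$ terms, each at least $\beta N/\nu$. Take $\tilde X'=\tilde X\cup Z$. ∎

**Theorem 12 (Worst-case price).** *Let $2\le k<r$ and $s=\lceil r/k\rceil-1$. Then*
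$$W_k(N)=O(N^{s+1})\qquad\text{and}\qquad W_k(N)=\Omega\big(N^{s+1}/(\log N)^s\big).$$
*If $k$ divides $r$, then $W_k(N)=\Theta(N^{r/k})$, and top-constrained models attain this order.*

*Proof.* The upper bound is Theorem 9. For the lower bound, note that $sk\le r-1$. Starting from $\tilde X=B=\varnothing$, apply Lemma 11 a total of $s$ times. Throughout, $|B|\le s\beta N\le\gamma N/2$. The final face misses a color, so its value of $\nu$ is at least $\gamma N/2$. The number of vertices of the cover is thus
$$\nu(\varnothing,\varnothing)\ge\frac{\gamma N}{2}\left(\frac{\beta N}{(k+1)L}\right)^s.$$

For the last claim, there are $2^{N^r}$ top-constrained complexes on a fixed set of $N$ vertices per agent. A $k$-lateral cover with at most $m$ vertices, together with its projection, is described by $O(m^k+m\log N)$ bits. It determines the covered complex. Hence some complex needs $m=\Omega(N^{r/k})$. ∎

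We now translate the result to the setting of [9,3]. Hypergraphs are finite and have no isolated vertices, and their *width* is the largest size of a hyperedge. A *hypergraph cover* maps each hyperedge bijectively onto a hyperedge. In addition, for all hyperedges $\tilde e$ of the cover and $e'$ of the base, some hyperedge $\tilde e'$ over $e'$ must satisfy $\pi(\tilde e\cap\tilde e')=\pi\tilde e\cap e'$.

**Corollary 13 (Conformal covers).** *A hypergraph of width at most $r$, with $N$ vertices and $m$ hyperedges, has a conformal cover with $O(\min\{m,N^{\lceil r/2\rceil}\})$ vertices. For every $r\ge3$, the exponent $\lceil r/2\rceil$ is optimal.*

*Proof.* Form a complex on the pairs (vertex, agent), whose faces are the injective colorings of non-empty subsets of hyperedges. Apply Theorem 9 with $k=2$. As hyperedges of the cover, take the faces that project onto hyperedges.

Suppose that a face projects into a hyperedge $e'$. Extending the coloring and then lifting extends this face to a hyperedge over $e'$. Since every clique is a face, this proves conformality. Applied to the part of $\tilde e$ over $\pi\tilde e\cap e'$, it also proves the cover condition.

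Conversely, regard the faces of the complex of Lemma 10, with $k=2$, as hyperedges. The downward closure of any conformal cover is a bilateral cover. Indeed, to lift $v$ to a subset $\tilde X$ of $\tilde e$, apply the cover condition with $e'=\pi\tilde X\cup\{v\}$. The lower bound in the proof of Theorem 12 therefore applies. ∎

## 5 Construction for Top-Constrained Models

In a top-constrained model only full faces need checking. With an odd number of agents, the two checking agents can then share the work more evenly by remembering *sums* of pieces of other vertices.

Throughout this section, $r=2s+1$ and $s\ge2$. We first decide what each agent remembers, and then show how edges can verify it.

**Definition 14 (Plans and schemes).** Each agent $a$ has four formal variables $a^1,\dots,a^4$. A *term* is a variable or a sum $a^i+b^j$ with $a\ne b$. A *plan* is a set of at most $4s-1$ terms. A *scheme* is a list of distinct agents, each with a plan. A term in the plan of $u$ is *live* if all its agents occur before $u$ in the scheme.

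An agent $u$ is a *leader* with data $(T,p,q,i,j)$ if $T$ is a set of $s-2$ agents, $p$ and $q$ are two further agents, $i\ne j$, and the live terms of $u$ include
$$\text{all variables of }T,\qquad p^1,\ p^2,\ p^3,\qquad q^i,\qquad p^4+q^j.\tag{1}$$
A scheme is *admissible* if:

- **(A1)** Every sublist of length $r-1$, viewed as a scheme, has a leader.
- **(A2)** If the scheme has length $r$ and ends with $w$, there is $u\ne w$ such that every variable is an integer combination of the variables and live terms of $u$ and $w$.

Sublists of admissible schemes are admissible.

**Lemma 15 (Extension of schemes).** *Any agent $w$ missing from an admissible scheme can be appended with a plan of live terms so that the result is admissible.*

*Proof.* If the scheme has length at most $r-3$, use the empty plan. If it has length $r-2\ge s$, use the $4s-3$ terms (1) for any $s$ of its agents.

Suppose that it has length $r-1$, and let $u$ be a leader with data $(T,p,q,i,j)$. Let $Z$ be the set of the $s-1$ agents of the scheme outside $T\cup\{u,p,q\}$. Choose $z\in Z$, put $T'=Z\setminus\{z\}$, and write $\{1,2,3,4\}=\{i,j,i',j'\}$. Give $w$ the plan
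$$\text{all variables of }T',\qquad z^1,\ z^2,\ z^3,\qquad p^4,\ z^4+p^1,\qquad q^{i'},\ z^4+q^{j'}.$$
It has $4(s-2)+7=4s-1$ terms.

For (A2), the only variables not directly available to $u$ and $w$ are $q^j$, $z^4$ and $q^{j'}$. We recover them in this order, by subtracting $p^4$, $p^1$ and $z^4$ from the three sums.

For (A1), delete one agent.

- If it is $w$ or a member of $Z$, then $u$ remains a leader.
- If it is $p$, then $w$ is a leader with data $(T',z,q,i',j')$.
- Otherwise, $w$ is a leader with data $(T',z,p,4,1)$. ∎

**Theorem 16 (Upper bound for odd $r$).** *For odd $r\ge5$,*
$$W^{\mathrm{top}}(N)\le N^{r/2+1/4}\,2^{O(\sqrt{\log N})}.$$

*Proof.* Put $m=\lceil\sqrt{\log N}\rceil$ and $H=2^{\lceil m/4\rceil}$. Since $H^{4m}\ge N$, we can encode the vertices of each agent injectively as quadruples $(v^1,\dots,v^4)$ with $v^i\in\{0,\dots,H-1\}^m$. A colorful set $X$ then gives each term $\tau$ over its agents a value $\tau(X)\in\mathbb Z^m$.

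*Vertices.* Use plans as tags. A lift $\omega$ of $v$ inherits the color and valuation of $v$ and carries:

- a record $R_\omega$ ending with that color, whose scheme is admissible and whose last plan we call $\Phi_\omega$;
- a vector $y_\omega(\tau)\in\{0,\dots,2H-1\}^m$ for each $\tau\in\Phi_\omega$;
- an integer $g_\omega(b,i,j)\in[0,4mH^2]$ for each agent $b$ and all $i,j\in\{1,\dots,4\}$;
- for each sum $\tau=b^i+c^j\in\Phi_\omega$, non-negative integers $e_\omega(\tau,b)$ and $e_\omega(\tau,c)$ with total $\|y_\omega(\tau)\|^2$.

The number of lifts is at most
$$O(N)\,(2H)^{m(4s-1)}(4mH^2+1)^{O(1)}=N^{s+3/4}\,2^{O(m)},$$
and $s+3/4=r/2+1/4$.

*Edges.* Two lifts can be adjacent only if one follows the other. Let $\omega$ follow $\upsilon$, and put $v=\pi\omega$, $x=\pi\upsilon$ and $b=\chi(x)$. They are adjacent if all of the following hold.

- **(E1)** $g_\omega(b,i,j)=\|v^i+x^j\|^2$ for all $i,j$.
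- **(E2)** $y_\omega(b^i)=x^i$ whenever $b^i\in\Phi_\omega$.
- **(E3)** For each $\tau=b^i+c^j\in\Phi_\omega$, we have $e_\omega(\tau,b)=\langle y_\omega(\tau),x^i\rangle$. If $c$ occurs before $b$ in $R_\omega$, we also have $g_\upsilon(c,i,j)=\|y_\omega(\tau)\|^2$.
- **(E4)** If $R_\omega$ has length $r$, some full face $Y\in C$ contains $v$ and $x$, and gives the values stored in $y_\omega$ and $y_\upsilon$ to all terms of $\Phi_\omega$ and $\Phi_\upsilon$ that are live in $R_\omega$.

The faces are the non-empty cliques. By Lemma 8, the badges of a clique $K$ form an admissible scheme.

*Stored values are correct.* We claim that $y_\omega(\tau)=\tau(\pi K)$ whenever $\omega\in K$ and $\tau\in\Phi_\omega$ is live in the scheme of $K$. For a variable, this is (E2).

Let $\tau=b^i+c^j$, where $c$ precedes $b$ in $K$, and hence in $R_\omega$. Put $y=y_\omega(\tau)$ and $y'=\tau(\pi K)$. Condition (E3) on the two edges from $\omega$ to these colors gives $\langle y,y'\rangle=\|y\|^2$. Its second part, together with (E1) on the edge of colors $b$ and $c$, gives $\|y'\|^2=\|y\|^2$. Hence $\|y-y'\|^2=0$.

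*Faces are preserved.* Since $\mathcal C$ is top-constrained, only cliques $K$ of size $r$ need attention. The record of the last member $\omega$ is then the list of badges of $K$. Let $\upsilon\in K$ have the color $u$ given by (A2), and let $Y$ be the face given by (E4). By the claim, $Y$ and $\pi K$ agree on the variables and live terms of these two agents. By (A2) they agree on all variables, so $\pi K=Y\in C$.

*Lifting.* Let $K$ be a clique, possibly empty, and let $X=\pi K\cup\{v\}\in C$ with $v\notin\pi K$. Extend the list of badges of $K$ to $R_\omega$ by Lemmas 15 and 8. Put $y_\omega(\tau)=\tau(X)$. Define $e_\omega$ by the first equation of (E3) and $g_\omega$ by (E1), with value $0$ for agents outside $\chi(K)$. The second equation of (E3) holds by (E1) inside $K$. Condition (E4) holds with $Y=X$, by the claim applied to $K$. So $K\cup\{\omega\}$ is a clique. ∎

## 6 Optimality for Top-Constrained Models

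We now show that no bilateral cover, whether based on sums or not, improves on the exponent $r/2+1/4$ in the worst case. In a random top-constrained complex, checking a newcomer requires two lifts that together contain all the information about the face. We let agents withdraw and rejoin until no lift holds enough information to take part in a check.

Let $V$ have $N$ vertices per agent, and put $U=V\times\{1,\dots,N^r\}$. For a graph $\Gamma$ on $U$, let $\mathrm{sh}(\Gamma)$ be the set of colorful $r$-subsets of $V$ that are projections of $r$-cliques of $\Gamma$.

**Lemma 17 (A hard top-constrained complex).** *For large $N$ there is a top-constrained complex $C$ on $V$ such that:*

1. *every $X\in C\cup\{\varnothing\}$ extends to a face by at least $N/3$ vertices of each missing color;*
2. *if $\Gamma$ has $e$ edges and $\mathrm{sh}(\Gamma)\subseteq C$, then $|\mathrm{sh}(\Gamma)|\le(2r+5)e\log N$.*

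*Proof.* Include each colorful $r$-set independently with probability $1/2$. Item (1) holds with probability $1-o(1)$ by Chernoff's bound. There are at most $N^{(2r+4)e}$ graphs with $e\ge1$ edges, and each violates (2) with probability less than $N^{-(2r+5)e}$. ∎

For each large power of two $N$, let $C_N$ be the lexicographically first such complex. Let $\tilde C_N$ be its first bilateral cover of minimum size with vertices in $U$, where $\pi$ is the first coordinate. This cover exists by Theorem 9. Both objects are computable from $N$, which has a description of $O(\log\log N)$ bits.

Suppose that $\tilde C_N$ has at most $N^h$ vertices for all $N$ in an infinite set $\mathcal N$. Our goal is a lower bound on $h$.

### 6.1 Measuring Information

Fix a non-principal ultrafilter on $\mathcal N$. A *word* is a sequence $x=(x_N)_{N\in\mathcal N}$ of binary strings of length $O(\log N)$. Tuples of words, and sequences of vertices, are coded as words. With $\mathrm{KC}$ denoting Kolmogorov complexity, put
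$$d(x\mid y)=\lim\frac{\mathrm{KC}(x_N\mid y_N)}{\log N},$$
where the limit is along the ultrafilter. As in the coarse dimension of [10], taking the limit removes the error terms. We use three standard facts [11].

- **(D1)** $d(x,x'\mid y)=d(x\mid y)+d(x'\mid x,y)$, by the Kolmogorov–Levin theorem. Adding conditions does not increase $d$.
- **(D2)** If $x_N$ lies in a set $S_N$ that a fixed algorithm enumerates from $y_N$ and $O(\log\log N)$ further bits, then $d(x\mid y)\le\lim(\log|S_N|/\log N)$.
- **(D3)** From sets of at least $N/3$ vertices, we can choose $x_N$ so that $d(x\mid y)\ge1$.

**Lemma 18 (Extraction).** *If $0\le t\le d(x\mid y)$, there is a word $f$ with $d(f\mid x)=0$ and $d(f)=d(f\mid y)=t$.*

*Proof.* We use Muchnik's theorem [12], in the form of [13, Theorem 1 and Remark 3]. For all strings $a$ and $b$, there is a string $p$ of length at most $\mathrm{KC}(a\mid b)$ such that $\mathrm{KC}(a\mid p,b)$ and $\mathrm{KC}(p\mid a)$ are $O(\log \mathrm{KC}(a))$.

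Applied to $x_N$ and $y_N$, this gives a word $p$ with $d(p\mid x)=0$. Both its normalized length and $d(p\mid y)$ equal $d(x\mid y)$. Let $f_N$ be $p_N$ truncated to $\lfloor t\log N\rfloor$ bits. Then $d(f\mid x)=0$ and $d(f)\le t$. The remaining bits have normalized length $d(x\mid y)-t$, so $d(f\mid y)\ge t$. ∎

**Definition 19 (Position).** A *position* on $I\subseteq\mathcal A$ consists of a word $z$ and words $\alpha_a$ for $a\in I$. For each $N$, the $\alpha_a$ must form a face of $\tilde C_N$ (or the empty set), with $\alpha_a$ of color $a$. Writing $x_a=\pi\alpha_a$, and using set subscripts for tuples, we require
$$d(\alpha_I\mid z)=d(x_I\mid z)=|I|.$$
For $u\in I$ and $Q\subseteq I$, define
$$\rho_u(Q)=d(\alpha_u\mid x_{I\setminus Q},z),\qquad\sigma_u=\rho_u(I)=d(\alpha_u\mid z).$$
We call $\sigma_u$ the *size* of $u$. A position is *open* if $|I|=r-1$.

Informally, the vertices $x_a$ are independent and random given $z$, and they determine their lifts. The number $\rho_u(Q)$ measures how much the lift of $u$ depends on the agents in $Q$. For disjoint $Q$ and $Q'$ we have
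$$\sigma_u\le h,\qquad\rho_u(Q)\le|Q|,\qquad\rho_u(Q\cup Q')\le\rho_u(Q)+\rho_u(Q'),\qquad\rho_u(Q)\le\sigma_u-1\ \text{ if }u\notin Q.\tag{2}$$
The first inequality is (D2). For the next two, (D1) gives
$$\rho_u(Q)=|Q|-d(x_Q\mid\alpha_u,x_{I\setminus Q},z),$$
and shows that the subtracted term is superadditive in $Q$. For the last, $\rho_u(Q)\le d(\alpha_u\mid x_u,z)=\sigma_u-1$.

**Lemma 20 (Joining).** *A position on $I$ extends to a position on $I\cup\{w\}$ for any $w\notin I$, with the same $z$, the same old sizes, and the same $\rho_u(Q)$ for $u\in I$ and $Q\subseteq I$. If the original position is open, then some $u\in I$, called a* checker, *satisfies $d(\alpha_u,\alpha_w\mid z)=r$. For a checker $u$,*
$$\sigma_u\ge r-h\qquad\text{and}\qquad\rho_u(Q)+\rho_w(Q)\ge|Q|\quad(Q\subseteq\mathcal A).\tag{3}$$

*Proof.* By Lemma 17(1) and (D3), choose $x_w$ extending the face $x_I$, with $d(x_w\mid\alpha_I,z)=1$. Let $\alpha_w$ be its first lift that extends $\alpha_I$. Then $d(\alpha_w\mid x_w,\alpha_I)=0$, so we obtain a position. Since $d(x_w\mid\alpha_I,z)=d(x_w)$, adding $x_w$ as a condition changes none of the old values.

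Suppose that the original position is open. Let $t_N$ be the largest complexity, given $z_N$, of a pair of lifts in the extended face. Let $\Gamma_N$ consist of all edges of $\tilde C_N$ with complexity at most $t_N$ given $z_N$. It has fewer than $2^{t_N+1}$ edges. The cover is bilateral, so $\mathrm{sh}(\Gamma_N)\subseteq C_N$.

The set $\mathrm{sh}(\Gamma_N)$ contains our projected face and is enumerable from $z_N$, $N$ and $t_N$. Lemma 17(2) and (D2) give
$$r=d(x_{\mathcal A}\mid z)\le\max_{a\ne b}d(\alpha_a,\alpha_b\mid z).$$
Every pair has value at most $r$, and a pair inside $I$ has value at most $r-1$. So a checker $u$ exists.

Finally, $r\le\sigma_u+h$. Also $d(x_{\mathcal A}\mid\alpha_u,\alpha_w,z)=0$, which gives $|Q|=d(x_Q\mid x_{\mathcal A\setminus Q},z)\le\rho_u(Q)+\rho_w(Q)$. ∎

When an agent withdraws, one unit of information can be moved into $z$. The next lemma lets us divide the resulting loss between the two checking agents.

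**Lemma 21 (Withdrawal).** *Consider a position on $\mathcal A$ with $d(\alpha_u,\alpha_w\mid z)=r$. Let $p\notin\{u,w\}$ and $1-\rho_w(p)\le t\le\rho_u(p)$. There is a position on $\mathcal A\setminus\{p\}$, whose values we mark with primes, in which no size has increased and*
$$\sigma'_u\le\sigma_u-t,\qquad\sigma'_w\le\sigma_w-(1-t).$$
*If $t=\rho_u(p)$, then moreover*
$$\rho'_u(Q)=\rho_u(Q\cup\{p\})-\rho_u(p)\qquad(Q\subseteq\mathcal A\setminus\{p\}).\tag{4}$$

*Proof.* Put $y=(x_{\mathcal A\setminus\{p\}},z)$. Then $d(\alpha_u,\alpha_w\mid y)=1$, so
$$t_0:=d(\alpha_u\mid\alpha_w,y)=1-\rho_w(p)\le t.$$
By Lemma 18, extract $f_1$ from $\alpha_u$ over $(\alpha_w,y)$, with value $t_0$. Then $d(\alpha_u\mid f_1,y)=\rho_u(p)-t_0\ge t-t_0$. Extract $f_2$ from $\alpha_u$ over $(f_1,y)$, with value $t-t_0$. The word $f=(f_1,f_2)$ satisfies
$$d(f\mid\alpha_u)=0,\qquad d(f)=d(f\mid y)=t,\qquad d(\alpha_u\mid f,\alpha_w,y)=0.$$
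Hence $d(\alpha_w\mid f,y)=d(\alpha_u,\alpha_w\mid f,y)=1-t$. Extract $g$ from $\alpha_w$ over $(f,y)$, with value $1-t$. Then $d(f,g)=d(f,g\mid y)=1$.

Put $z'=(z,f,g)$. By (D1), both $d(x_{\mathcal A\setminus\{p\}}\mid z')$ and $d(\alpha_{\mathcal A}\mid z')$ equal $r-1$. So deleting $\alpha_p$ leaves a position. No size increases, since we have only added conditions.

For every subtuple $y'$ of $y$, (D1) also gives
$$d(\alpha_u\mid f,y')=d(\alpha_u\mid y')-t,\qquad d(\alpha_w\mid g,y')=d(\alpha_w\mid y')-(1-t).$$
The choice $y'=z$ yields the bounds on the sizes.

If $t=\rho_u(p)$, then $d(\alpha_u\mid f,y)=0$, and so $d(g\mid\alpha_u,f,y)=d(g)$. Therefore $d(\alpha_u\mid f,g,y')=d(\alpha_u\mid f,y')$. The choice $y'=(x_{\mathcal A\setminus(Q\cup\{p\})},z)$ yields (4). ∎

We call the case $t=\rho_u(p)$ *withdrawing $p$ through $u$*. It is always allowed, by (3). By (4) and (2), it satisfies
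$$\sigma'_u-\rho'_u(Q)=\sigma_u-\rho_u(Q\cup\{p\}),\qquad\rho'_u(q)\le\rho_u(q)\quad(q\ne p).\tag{5}$$
The hypothesis of Lemma 21 is symmetric, so we may also withdraw $p$ through $w$.

### 6.2 The Lower Bound

**Lemma 22.** *If $r=2s+1$, then $h\ge r/2+1/4$.*

*Proof.* Towards a contradiction, suppose that $h<s+3/4$. Call an agent *heavy* in a position if its size is at least $r-h$. By Lemma 20, open positions exist, each has a heavy agent, and every checker is heavy. Since $h-1/2<r-h$, an agent whose size drops by at least $1/2$ is not heavy afterwards.

*Step 1: some open position has exactly one heavy agent.* Take an open position with at least two. Let the missing agent $w$ join, let $u$ be a checker, and let $p\ne u$ be another of the old heavy agents. Withdraw $p$ through $u$. One of $u$ and $w$ loses at least $1/2$, and $p$ is gone. So the number of heavy agents is smaller than before $w$ joined. Repeat until one remains.

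Call an open position with exactly one heavy agent *simple*. Let $\mu$ be the infimum of that agent's size over all simple positions.

*Step 2: small dependencies can be removed.* Consider a simple position on $I$ with heavy agent $u$. Let $Q\subseteq I\setminus\{u\}$ satisfy $\rho_u(q)\le1/2$ for all $q\in Q$. We claim that
$$\mu\le\sigma_u-\rho_u(Q).\tag{6}$$
We use induction on $|Q|$, the empty case being clear. Let the missing agent $w$ join. The checker must be $u$. Withdraw some $q\in Q$ through $u$. Then $w$ loses at least $1/2$, so the new position is simple, again with heavy agent $u$. By (5), the induction hypothesis applies to $Q\setminus\{q\}$ and gives (6).

*Step 3: the infimum can be beaten.* Take a simple position on $I$ whose heavy agent $u$ has $\sigma_u<\mu+1/4$. Partition $I\setminus\{u\}$ into
$$S=\{p:\rho_u(p)>1/2\},\qquad Z=\{p:\rho_u(p)\le1/2\}.$$
By (6), $\rho_u(Z)<1/4$. By (2),
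$$s+\tfrac14<r-h\le\sigma_u\le1+|S|+\rho_u(Z)<|S|+\tfrac54.$$
Hence $|S|\ge s$.

Let the missing agent $w$ join, so that the checker is $u$. Suppose that $\rho_w(p)\ge1/2$ for some $p\in S$. Then Lemma 21 with $t=1/2$ gives an open position with no heavy agent, which is impossible. Thus $\rho_w(p)<1/2$ for all $p\in S$.

Withdraw one $p\in S$ through $w$. Now $u$ loses more than $1/2$, so the new position is simple with heavy agent $w$. By (5), we may apply (6) there to $S\setminus\{p\}$. Using (5), (3) and (2) in turn, we get
$$\mu\le\sigma_w-\rho_w(S)\le h-|S|+\rho_u(S)\le h-s+\sigma_u-1<\sigma_u-\tfrac14<\mu,$$
a contradiction. ∎

**Theorem 23 (Price of top-constrained models).** *For fixed $r\ge3$, we have $W^{\mathrm{top}}(N)=N^{e(r)+o(1)}$, where*
$$e(r)=\begin{cases}2&\text{if }r=3,\\ r/2&\text{if }r\text{ is even},\\ r/2+1/4&\text{if }r\ge5\text{ is odd}.\end{cases}$$

*Proof.* The even case is part of Theorem 12. For $r=3$ and $k=2$, the complex of Lemma 10 is top-constrained, so the proof of Theorem 12 gives both bounds.

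For odd $r\ge5$, the upper bound is Theorem 16. By Lemma 22, for each $h<r/2+1/4$ only finitely many of the covers $\tilde C_N$ have at most $N^h$ vertices. This gives the lower bound for powers of two. It extends to all $N$ because $W^{\mathrm{top}}$ is non-decreasing. ∎

## 7 Conclusion and Further Work

In a finite separated model, one commitment update can make all joint commitments follow from pairwise ones, without changing the truth of any commitment formula. For every fixed number $r\ge3$ of agents, we determined the worst-case exponent of the number of local states this requires, both in general and when only the whole group is constrained. For odd $r\ge5$ the two exponents differ by $1/4$, so constraints on small subgroups make the rewriting polynomially more expensive.

Three questions remain open. First, Theorem 12 leaves a polylogarithmic gap when $k$ does not divide $r$: for three agents, the worst-case price lies between the orders $N^2/\log N$ and $N^2$. Second, we do not know the top-constrained exponent for all $r$ and all $k\ge3$. Third, our constants depend on the digraph of Theorem 6, and we have not determined how the price grows with the number of agents.

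## References

1. Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, H. Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602, 2015.
2. F. Bacchus, X. Chen, P. van Beek, T. Walsh. Binary vs. non-binary constraints. *Artificial Intelligence* 140:1–37, 2002.
3. V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2), 2014. arXiv:1309.5822.
4. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32:331–332, 1946.
5. A. K. Chandra, M. L. Furst, R. J. Lipton. Multi-party protocols. *STOC*, 94–99, 1983.
6. G. Cignarale, H. Rincon Galeana. A dynamic deontic simplicial logic for joint commitments. arXiv:2605.26883, 2026.
7. H. van Ditmarsch, É. Goubault, J. Ledent, S. Rajsbaum. Knowledge and simplicial complexes. arXiv:2002.08863, 2020.
8. J. Haight. Difference covers which have small $k$-sums for any $k$. *Mathematika* 20:109–118, 1973.
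9. I. Hodkinson, M. Otto. Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bulletin of Symbolic Logic* 9(3):387–405, 2003.
10. E. Hrushovski. On pseudo-finite dimensions. *Notre Dame Journal of Formal Logic* 54:463–495, 2013.
11. M. Li, P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition, 2008.
12. An. A. Muchnik. Conditional complexity and codes. *Theoretical Computer Science* 271:97–109, 2002.
13. D. Musatov, A. Romashchenko, A. Shen. Variations on Muchnik's conditional complexity theorem. arXiv:0904.3116, 2009.
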